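# Finite-Sample Control of Directional Missed Discovery Rates for Arbitrary Fault Patterns, and Its Exact Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

After an alarm in a high-dimensional process, a diagnostic procedure should recover prescribed fractions of the positively and the negatively shifted data streams. Existing guarantees of this kind are asymptotic, and the optimal procedures depend on a model for the fault locations. We give a procedure that controls both directional missed discovery rates for every number of streams and every fault pattern. We assume that shift sizes are i.i.d. within each direction, with unknown distributions, and that the errors have a known stationary mixing law that permits deconvolution. The errors may be correlated and non-normal. When the data are inconclusive, the procedure flags both directions. For every stationary ergodic pattern with both fault types, and under a feasibility condition, it asymptotically minimizes the expected number of false discoveries per stream among procedures with this guarantee. The minimum is governed by a thinning index, which measures how far the pattern can be written as a random thinning of a denser one. We compute this index for all three-state Markov chains with positive transition probabilities. False discoveries become negligible at low noise exactly when each index is at least the required detection rate. Under independent normal errors, the known-model oracle is attainable exactly when both indices equal one.

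**Keywords:** fault classification, finite-sample validity, inverse thinning, large-scale testing, partial identification, post-signal diagnostics

## 1 Introduction

A control chart that watches thousands of sensors can report that a process has changed without saying where. Engineers then need a list that contains most of the out-of-control (OC) streams, with their shift directions, and few in-control (IC) streams. The missed discovery rate (MDR) formalizes the first requirement. It was studied by Cai and Sun (2017) and brought to data stream diagnosis by Li et al. (2020). Xiang et al. (2021) added shift directions, and He et al. (2023) used a hidden Markov model for clustered faults. He et al. (2024) constrained the two directional MDRs separately. They derived the oracle rule that minimizes the expected number of false discoveries (EFD), and showed that a plug-in rule matches it asymptotically under a fixed Markov model with independent normal errors. They left optimality under non-normal errors open.

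The Markov chain in these papers is an approximation, and a user would like the guarantee to survive its failure. For the false discovery rate this is possible: Zhao and Sun (2023) obtain finite-sample control with arbitrary hidden states. Missed discoveries are harder, because controlling them calls for an upper bound on the number of faults. The marginal distribution of the data gives lower bounds, but cannot exclude many barely visible faults (Genovese and Wasserman 2004; Meinshausen and Rice 2006). Accordingly, Jeng and Hu (2022) assume sufficiently strong signals to obtain asymptotic control, and Anthony and Salehzadeh Nobari (2026) use labeled audit samples to obtain finite-sample certificates. Dependence can identify the mixture when the states form a full-rank Markov chain (Gassiat et al. 2016; Abraham et al. 2022), but this again relies on the Markov assumption.

In this article we determine what clustering can certify when the fault locations follow no assumed model. We keep two features of He et al. (2024): the IC law is known, and shift sizes are i.i.d. within each direction. The errors must satisfy a mixing and deconvolution condition, stated in Subsection 2.1. Validity is proved for every fixed pattern. Optimality is proved at stationary ergodic patterns containing both fault types, subject to strict feasibility of the constraints.

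The key quantity is the *thinning index* $\rho_k$ of direction $k$. It is the smallest $p$ for which the pattern could have been produced from another one by keeping each type-$k$ fault independently with probability $p$. Our results are as follows.

1. One procedure controls both MDRs in finite samples and attains the smallest limiting EFD per stream that this guarantee allows. That limit is the value of a linear program involving $\rho_{\pm1}$ (Theorems 1 and 2).
2. The index has an explicit formula for Markov chains with positive transition probabilities (Proposition 1).
3. If $\rho_k<1-\alpha_k$, where $\alpha_k$ is the nominal level, a positive fraction of streams must be falsely flagged however large the shifts are. This threshold is sharp. Under independent normal errors, the oracle is attainable if and only if $\rho_1=\rho_{-1}=1$ (Theorem 3).
4. For independent light-tailed errors, the guarantee extends to all stochastically ordered OC distributions at no asymptotic cost, provided that the two fault types have different surroundings (Theorem 4). For independent normal errors, a simple rank rule is also valid in finite samples (Proposition 2).

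Several ingredients come from earlier work. Inverse thinning is classical for point processes; see Yannaros (1988) on "top" renewal processes. Partial identification of mixtures was studied by Hall and Zhou (2003) and Henry et al. (2014). Sliding-window rules for individual sequences appear in Weissman et al. (2005), and Gemelos et al. (2006) make them minimax over the channels compatible with the data. Taking the worst case over a confidence set follows Berger and Boos (1994). To our knowledge, the link between inverse thinning and missed discoveries is new, as are the optimality theory built on it and the Markov formula.

Section 2 states the methodology and the theorems. Sections 3 and 4 evaluate them at the transition matrices used by He et al. (2024). Section 5 discusses limitations, and the Appendix contains all proofs.

## 2 Proposed Methodology

We first formulate the problem and derive a lower bound. We then attain the bound, compare it with the oracle, and give two variants.

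### 2.1 Problem Formulation

Let $X_i$ be the average of the OC observations on stream $i$, and let $\theta_i\in\{0,\pm1\}$ be its status. We assume

$$
X_i=\mu_i+\varepsilon_i,\qquad \mu_i\mid\boldsymbol\theta\ \sim\ G_{\theta_i}\ \text{ independently},\qquad i=1,\dots,m. \tag{1}
$$

Here $G_0$ is the point mass at zero, and $G=(G_1,G_{-1})$ consists of arbitrary unknown distributions on $(0,\infty)$ and $(-\infty,0)$. The errors are independent of $(\boldsymbol\theta,\boldsymbol\mu)$. The following condition is in force throughout.

**Condition (N).** The sequence $(\varepsilon_i)_{i\in\mathbb Z}$ is stationary with known law, and its strong mixing coefficients $\gamma(n)$ tend to zero. Every finite block has a density, and a characteristic function that is nonzero on a dense set.

Independent normal, $t$ and gamma errors satisfy (N), as do stationary Gaussian AR(1) errors.

A procedure, possibly randomized, assigns a set of flags $D_i\subseteq\{1,-1\}$ to each stream. For $k=\pm1$, put

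$$
\mathrm{mMDR}_k=\frac{\mathrm E\,\#\{i:\theta_i=k,\ k\notin D_i\}}{\mathrm E\,\#\{i:\theta_i=k\}},\qquad
\mathrm{EFD}=\mathrm E\sum_{i:\theta_i=0}|D_i| .
$$

When $|D_i|\le1$, these are the criteria of He et al. (2024). Fix $\alpha_{\pm1}\in(0,1)$. We call a procedure **valid** if, for every fixed $\boldsymbol\theta\in\{0,\pm1\}^m$ and every $G$,

$$
\mathrm E_{\boldsymbol\theta}\,\#\{i:\theta_i=k,\ k\notin D_i\}\le\alpha_k\,\#\{i:\theta_i=k\},\qquad k=\pm1. \tag{2}
$$

A valid procedure has $\mathrm{mMDR}_k\le\alpha_k$ under every distribution of $\boldsymbol\theta$.

Our lower bound needs less. By an *ergodic pattern law* we mean a stationary ergodic law $\nu$ on $\{0,\pm1\}^{\mathbb Z}$ with $\pi_1,\pi_{-1}>0$, where $\pi_l=\nu(\theta_0=l)$. A sequence of procedures is **weakly valid** if

$$
\limsup_{m\to\infty}\ \sup_G\ \mathrm{mMDR}_k\le\alpha_k,\qquad k=\pm1,
$$

under each ergodic pattern law. Validity implies weak validity.

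Double flags cannot be excluded entirely. Apply (2) to a single fault whose size tends to zero. It follows that, on IC data, each stream must receive flag $k$ with probability at least $1-\alpha_k$. This forces double flags whenever $\alpha_1+\alpha_{-1}<1$.

We therefore fix $s\in\{1,2\}$, and say that a sequence of procedures is of *type $s$* under a given model if $\mathrm E\,\#\{i:|D_i|>s\}=o(m)$. Type 1 corresponds to the usual three-way classification. Type 2 imposes no restriction.

### 2.2 The Optimal Benchmark

#### 2.2.1 The Thinning Index and a Lower Bound

The *$(k,p)$-thinning* of a pattern keeps each symbol $k$ independently with probability $p$ and otherwise replaces it by $0$. For an ergodic pattern law $\nu$, define

$$
\rho_k=\min\{p\in(0,1]:\ \nu\text{ is the }(k,p)\text{-thinning of some stationary law}\}. \tag{3}
$$

Any such $p$ is at least $\pi_k$. The minimum exists because the set of stationary laws is weakly compact and thinning is continuous.

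For an i.i.d. pattern, $\rho_k=\pi_k/(\pi_k+\pi_0)$, since every IC stream could be a deleted fault. At the other extreme, suppose that the word $(k,k,k)$ occurs and $(k,0,k)$ does not. Then $\rho_k=1$, because random deletion would create the missing word.

Extend model (1) to $\mathbb Z$, with $\boldsymbol\theta\sim\nu$. Let $X^\circ$ be the sequence $X$ with $X_0$ replaced by $\varepsilon_0$. On the event $\theta_0=k$, it describes a *silent fault*: a stream with the surroundings of a fault but no visible shift.

A *rule* is a pair $\phi=(\phi_1,\phi_{-1})$ of measurable maps $\mathbb R^{\mathbb Z}\to[0,1]$ with $\phi_1+\phi_{-1}\le s$. It gives the probabilities of the two flags at the origin. Define

$$
c(\phi)=\mathrm E\big[I(\theta_0=0)(\phi_1+\phi_{-1})(X)\big],\qquad
\beta_k(\phi,p)=\mathrm E\big[p\,\phi_k(X)+(1-p)\,\phi_k(X^\circ)\ \big|\ \theta_0=k\big].
$$

Our benchmark is

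$$
V_s=\inf\big\{c(\phi):\ \beta_k(\phi,p)\ge1-\alpha_k\ \text{ for } p\in\{\rho_k,1\},\ k=\pm1\big\}, \tag{4}
$$

with $\inf\emptyset=\infty$. Thus a rule must meet its target even if a fraction $1-\rho_k$ of the faults is silent. We say that (4) is *strictly feasible* if some rule satisfies all its constraints strictly. This always holds for $s=2$.

**Theorem 1.** *Assume (N), and fix an ergodic pattern law $\nu$ and shift distributions $G$. Every weakly valid sequence of procedures that is of type $s$ under $(\nu,G)$ satisfies*

$$
\liminf_{m\to\infty}\mathrm{EFD}/m\ge V_s .
$$

*In particular, no such sequence exists if $V_s=\infty$.*

#### 2.2.2 Computing the Index

Definition (3) involves words of all lengths. For Markov chains it reduces to an elementary formula.

**Proposition 1.** *Let $\nu$ be a stationary Markov chain with transition probabilities $a_{xy}>0$, $x,y\in\{0,\pm1\}$. Put*

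$$
A_k=\max_x\frac{a_{xk}}{a_{x0}},\qquad B_k=\max_y\frac{a_{ky}}{a_{0y}},\qquad \Delta_k=a_{00}a_{kk}-a_{0k}a_{k0}.
$$

*Then $\rho_k=1/(1+u_k)<1$, where*

$$
u_k=\begin{cases}\dfrac1{A_kB_k},&\Delta_k\ge0,\\[2ex]
\displaystyle\max_{z\ge B_k}\ \frac1z\min\Big\{\frac1{A_k},\ \frac{a_{00}z-a_{k0}}{a_{0k}z-a_{kk}}\Big\},&\Delta_k<0.\end{cases}
$$

If the maxima defining $A_k$ and $B_k$ are attained at $x=y=k$, as is natural for clustered faults, then $\Delta_k\ge0$ and

$$
\rho_k=\frac{a_{kk}^2}{a_{kk}^2+a_{k0}a_{0k}} . \tag{5}
$$

This is the probability that a stream lying between two type-$k$ faults is also of type $k$, given that it is not of the opposite type.

### 2.3 The Data-Driven Procedure

The procedure protects against every model that reproduces the local frequencies of the data.

Let $\mathcal M$ be the set of triples $M=(\nu,G_1,G_{-1})$ in which $\nu$ is any stationary law, $G_1$ is a distribution on $[0,\infty]$, and $G_{-1}$ is a distribution on $[-\infty,0]$. The endpoints are included to make $\mathcal M$ compact.

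At *resolution* $r$, cut $[-\infty,\infty]$ into intervals at the points $j2^{-r}$, $|j|\le r2^r$. Let $Z_i$ record the intervals containing $X_{i-r},\dots,X_{i+r}$, and let $N_r$ be the number of its possible values. For the observed data, indices are read modulo $m$. For $M\in\mathcal M$, write $J_M(l,z)=\Pr_M(\theta_0=l,\ Z_0=z)$. Put

$$
e(m,r)=\frac{4r}m+3N_r\Big\{\frac{4r+1+2\sum_{n=1}^m\gamma(n)}m\Big\}^{1/2}.
$$

Let $r_m$ be the largest $r\ge1$ with $e(m,r)\le1/r$, or $1$ if there is none, and let $\delta_m=e(m,r_m)^{1/2}$. Since $e(m,r)\to0$ for each fixed $r$, we have $r_m\to\infty$ and $\delta_m\to0$.

**The Data-Driven Procedure**

1. At resolution $r_m$, compute $\widehat P(z)=m^{-1}\#\{i:Z_i=z\}$.
2. Form the set $\mathcal C=\{M\in\mathcal M:\sum_z|\widehat P(z)-\sum_lJ_M(l,z)|\le\delta_m\}$.
3. Among rules depending only on $z$, choose $\widehat\phi$ to minimize
$$
\sup_{M\in\mathcal C}\sum_zJ_M(0,z)\{\phi_1(z)+\phi_{-1}(z)\}
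$$
subject to
$$
\sup_{M\in\mathcal C}\sum_zJ_M(k,z)\{1-\alpha_k-\phi_k(z)\}\le-2\delta_m,\qquad k=\pm1. \tag{6}
$$
4. Draw $D_i$ with $|D_i|\le s$, so that it contains $k$ with probability $\widehat\phi_k(Z_i)$. If $\mathcal C$ is empty or (6) is infeasible, use the *fallback* $D_i=\{1,-1\}$ for all $i$.

Step 3 minimizes a continuous convex function over a compact convex set. Since $\widehat P$ takes finitely many values, any fixed way of breaking ties is measurable.

**Theorem 2.** *Assume (N).*

1. *The data-driven procedure is valid for every $m$.*
2. *Let $\nu$ be an ergodic pattern law and let $G$ be such that (4) is strictly feasible. Then the probability of the fallback tends to zero, and $\mathrm{EFD}/m\to V_s$.*

Together, Theorems 1 and 2 show that one valid procedure is asymptotically best at all these models simultaneously. They require no smoothness of $G$, no minimum shift size, and no mixing of the pattern.

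### 2.4 Comparison with the Oracle

Let $V_s^{\rm or}$ be the value of (4) when only the constraints with $p=1$ are kept. Under strict feasibility, the smallest EFD available to someone who knows $(\nu,G)$ is $mV_s^{\rm or}+o(m)$; see the end of Appendix A.4. For a stationary Markov pattern and $s=1$, this is the oracle problem of He et al. (2024).

**Theorem 3.** *Assume (N), and fix an ergodic pattern law $\nu$ and shift distributions $G$.*

1. *We have*
$$
V_s\ \ge\ \sum_{k=\pm1}\frac{\pi_k}{\rho_k}\,(1-\alpha_k-\rho_k)_+ . \tag{7}
$$
2. *Replace the errors by $\sigma\varepsilon_i$. Then $V_s\to0$ as $\sigma\to0$ if and only if $\rho_k\ge1-\alpha_k$ for both $k$.*
3. *Suppose that the errors are i.i.d. centered normal and (4) is strictly feasible. Then $V_s=V_s^{\rm or}$ if and only if $\rho_1=\rho_{-1}=1$. Moreover, let $f_l$ be the density of $X_0$ given $\theta_0=l$, and let $H^l=\Pr(\theta_0=l\mid X)$. For some $\lambda_{\pm1}\ge0$, a solution of (4) minimizes $\phi_1R_1+\phi_{-1}R_{-1}$ pointwise, where*
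$$
R_k=H^0-\lambda_kH^k\Big\{\rho_k+(1-\rho_k)\frac{f_0(X_0)}{f_k(X_0)}\Big\}. \tag{8}
$$

With $\rho_k=1$, (8) is the statistic of He et al. (2024). The factor in braces gives extra weight to streams whose own readings look normal but whose neighbors look faulty.

By Proposition 1, no Markov chain with positive transitions has $\rho_k=1$. Hence, in the setting of part 3, a procedure of type $s$ that matches the oracle at even one such chain cannot be weakly valid. This is consistent with Theorem 2 of He et al. (2024), whose guarantee concerns a fixed Markov model.

### 2.5 Two Variants

The first variant protects against faults that are not location shifts. Suppose that the errors are i.i.d. with distribution function $F_0$. Consider the larger model

$$
X_i\mid\boldsymbol\theta\ \sim\ F_{\theta_i}\ \text{ independently},\qquad F_1\le F_0\le F_{-1}, \tag{9}
$$

in which the distribution functions $F_{\pm1}$ are otherwise arbitrary. Let $\mathcal M^+$ consist of all triples $(\nu,F_1,F_{-1})$ with $\nu$ stationary and with $F_{\pm1}$ distributions on $[-\infty,\infty]$ obeying this ordering.

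**Theorem 4.** *Assume that the errors are i.i.d. and satisfy (N). Run the data-driven procedure with $\mathcal M^+$ in place of $\mathcal M$.*

1. *Inequality (2) holds for every $m$, every $\boldsymbol\theta$ and all $F_{\pm1}$ in (9).*
2. *Suppose that $0<F_0<1$ on $\mathbb R$ and that, for every $a>0$,*
$$
\frac{1-F_0(x+a)}{1-F_0(x)}\to0,\qquad\frac{F_0(-x-a)}{F_0(-x)}\to0\qquad(x\to\infty). \tag{10}
$$
*Let $(\nu,G)$ be as in part 2 of Theorem 2. Suppose that the conditional laws of $(\theta_j)_{j\ne0}$ given $\theta_0=1$ and given $\theta_0=-1$ differ. Then the fallback probability tends to zero, and $\mathrm{EFD}/m\to V_s$.*

Normal errors satisfy (10). Under the conditions of part 2, knowing that the faults are location shifts therefore saves only $o(m)$ false discoveries. The proof adapts the tail identification idea of Jochmans et al. (2017).

The second variant gives up full optimality for simplicity. It is a conformal rank rule (Vovk et al. 2005), calibrated on streams that lie between two apparent faults.

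Let the errors be i.i.d. $N(0,\sigma^2)$. Choose $t>0$ with $\Phi(-t)<\min_k\alpha_k$, where $\Phi$ is the standard normal distribution function. For direction $k$, put $Y_j=kX_j/\sigma$ and

$$
S_i=\{i\}\cup\{j:\ 1<j<m,\ \ j\equiv i \ (\mathrm{mod}\ 2),\ \ Y_{j-1}>t,\ \ Y_{j+1}>t,\ \ Y_j>-t\}.
$$

Give stream $i$ the flag $k$ if and only if

$$
Y_i>-t\quad\text{and}\quad\#\{j\in S_i:Y_j\le Y_i\}>\{\alpha_k-\Phi(-t)\}\,|S_i| . \tag{11}
$$

This takes $O(m\log m)$ operations.

**Proposition 2.** *Under i.i.d. $N(0,\sigma^2)$ errors, rule (11) is valid for every $m$. Suppose also that $\nu$ is a stationary Markov chain with positive transitions, and that the right side of (5) exceeds $1-\alpha_k$ for both $k$. Then, for fixed $G$ and $t=\sigma^{-1/2}$, the rule is of type 1 for all small $\sigma$, and*

$$
\lim_{\sigma\to0}\ \limsup_{m\to\infty}\ \mathrm{EFD}/m=0 .
$$

When (5) applies, this rule thus reaches the threshold in part 2 of Theorem 3, apart from the boundary case.

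## 3 Numerical Illustrations

Table 1 evaluates our formulas for the stationary versions of the three chains in Subsection 3.1 of He et al. (2024). Formula (5) applies to each, and no simulation is involved. The bounds hold for all shift distributions and all errors satisfying (N).

**Table 1.** Thinning indices and the lower bound (7) on false discoveries per stream.

| Dependence | $(a_{0k},a_{k0},a_{kk})$ | $\pi_{\pm1}$ | $\rho_{\pm1}$ | Bound for $\alpha_{\pm1}=0.1$ | Bound for $\alpha_1=0.1,\ \alpha_{-1}=0.05$ |
|---|---|---|---|---|---|
| None | $(1/3,1/3,1/3)$ | $1/3$ | $1/2$ | 0.533 | 0.567 |
| Moderate | $(0.2,0.25,0.5)$ | $4/13$ | $5/6$ | 0.049 | 0.068 |
| Strong | $(0.1,0.15,0.7)$ | $2/7$ | $98/101$ | 0 | 0 |

The three chains fall into three different regimes.

Without dependence, the bound exceeds $\pi_0=1/3$, which is the largest possible value of $c(\phi)$ when $s=1$. No weakly valid procedure can then be of type 1.

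Under moderate dependence, the bounds correspond to about 148 and 203 false discoveries per 3000 streams, however large the shifts are.

Under strong dependence, validity costs at most a modest change of level. Since $\beta_k(\phi,\rho_k)\ge\rho_k\beta_k(\phi,1)$, the value $V_s$ is at most the oracle value at the levels $1-(1-\alpha_k)/\rho_k$. For $\alpha_k=0.1$, this level is about $0.072$.

## 4 Real Data Example

For the Bosch assembly line data, He et al. (2024) report the following estimate, with states ordered as $0,1,-1$:

$$
\begin{pmatrix}0.790&0.186&0.024\\0.426&0.530&0.044\\0.573&0.422&0.005\end{pmatrix}.
$$

We treat it as the true transition matrix and do not reanalyze the measurements. Its stationary distribution is approximately $(0.677,0.294,0.029)$. Proposition 1 gives $\rho_1\approx0.780$ from its first case and $\rho_{-1}\approx0.190$ from its second.

The same data law is therefore compatible with about $1.28$ times as many positive faults, or about $5.3$ times as many negative faults. Positive faults occur in runs, which limits how many could be hidden. Negative faults rarely do. At $\alpha_{\pm1}=0.1$, the two terms of (7) are $0.045$ and $0.110$. The rarer direction thus contributes most of the bound.

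## 5 Concluding Remarks

Under model (1) and Condition (N), directional MDRs can be controlled in finite samples without labels and without a model for fault locations. At ergodic patterns satisfying strict feasibility, the exact asymptotic cost is given by (4).

Three limitations remain. First, Theorem 2 gives no rate of convergence. Its tuning is very conservative, and we do not claim that Step 3 is practical. Rule (11) is easy to use but is not shown to attain $V_s$. Second, our optimality statements keep the fault proportions fixed, although validity also covers sparse patterns. Third, the lower bound uses arbitrarily small shifts, so it need not apply when a minimum shift size is known. A fast procedure that attains $V_s$, and an optimality theory for vanishing fault proportions, would be natural next steps.

## Appendix: Proofs

Throughout, $P$ denotes the law of the two-sided sequence $X$ under the true model $(\nu,G)$. For $M\in\mathcal M$, $P_M$ denotes its law under $M$.

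### A.1 Models with the Same Data Law

**Lemma 1.** *Let $\nu$ be an ergodic pattern law.*

(a) *Suppose that $M'=(\nu',G_1',G_{-1}')\in\mathcal M$ has $P_{M'}=P$. Then $p_k:=1-G_k'(\{0\})$ lies in $[\rho_k,1]$, and $\pi_k'=\pi_k/p_k$. For every rule $\phi$,*

$$
\mathrm E_{M'}[\phi_k(X)\mid\theta_0=k]=\beta_k(\phi,p_k),\qquad
\mathrm E_{M'}[I(\theta_0=0)(\phi_1+\phi_{-1})(X)]\le c(\phi).
$$

(b) *For each $k$, there is such a model $M^k$ with $p_k=\rho_k$ and an ergodic pattern law.*

(c) *For every measurable $f\ge0$,*

$$
\mathrm E[I(\theta_0=0)f(X)]\ge\pi_k(1/\rho_k-1)\,\mathrm E[f(X^\circ)\mid\theta_0=k].
$$

*Proof.* (a) Under $M'$ the shifts are finite, because $X$ is. On each finite block, divide the characteristic function of $X$ by that of $\varepsilon$. The characteristic functions of $\mu$ in the two models then agree on a dense set, and hence everywhere. So $(\mu,\varepsilon)$ has the same law in both models.

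In the true model, $\operatorname{sgn}\mu=\theta$. Under $M'$, $\operatorname{sgn}\mu$ is obtained from $\theta$ by a $(1,p_1)$-thinning and a $(-1,p_{-1})$-thinning. Thus $\pi_k=p_k\pi_k'$. Performing the thinning of type $-k$ first shows that $p_k\ge\rho_k$.

Let $U=((\mu_j)_{j\ne0},\varepsilon)$. Under $M'$, given $\theta_0=k$, the shift $\mu_0$ is independent of $U$ and is nonzero with probability $p_k$. The event $\{\theta_0=k,\mu_0\ne0\}$ equals $\{\operatorname{sgn}\mu_0=k\}$. Given this event, $(\mu_0,U)$ therefore has its true-model law given $\theta_0=k$. Given $\{\theta_0=k,\mu_0=0\}$, the law of $U$ is the same, so $X$ has the true-model law of $X^\circ$ given $\theta_0=k$. This proves the equality. The inequality follows from $\{\theta_0=0\}\subseteq\{\mu_0=0\}$.

(b) Let $\nu^k$ attain the minimum in (3). Combine it with the shift distributions $\rho_kG_k+(1-\rho_k)G_0$ and $G_{-k}$. The resulting model $M^k$ gives $\mu$ its true law, so its data law is $P$.

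Thinning with $p>0$ is affine. It is also injective, because its one-site transition matrix is invertible. Suppose that $\nu^k$ is the average of two stationary laws. Their thinnings average to $\nu$, so both equal $\nu$ by ergodicity, and the two laws coincide. Thus $\nu^k$ is extreme, and hence ergodic.

(c) Under $M^k$, the event $\{\theta_0=k,\mu_0=0\}$ has probability $\pi_k(1/\rho_k-1)$ and is contained in $\{\mu_0=0\}$. The conditional law of $X$ on this event was found in (a). ∎

By (a) and (b), the functionals $c$, $\beta_k(\cdot,1)$ and $\beta_k(\cdot,\rho_k)$ are integrals against measures with bounded densities relative to $P$. They are therefore weakly continuous on $L^2(P)^2$, in which the rules form a weakly compact convex set. In particular, the infimum in (4) is attained when it is finite.

### A.2 Proof of Theorem 1

Let $\phi^m_{k,i}(X_1,\dots,X_m)$ be the conditional probability that $k\in D_i$. Set

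$$
\bar\phi^m_k(x)=\frac1m\sum_{i=1}^m\phi^m_{k,i}(x_{1-i},\dots,x_{m-i}).
$$

Under every stationary model,

$$
\mathrm E[I(\theta_0=l)\bar\phi_k^m(X)]=\frac1m\sum_i\Pr(\theta_i=l,\ k\in D_i).
$$

So in the true model, $\mathrm{EFD}/m=c(\bar\phi^m)$ and $\mathrm{mMDR}_k=1-\beta_k(\bar\phi^m,1)$. Under $M^k$, Lemma 1 gives $\mathrm{mMDR}_k=1-\beta_k(\bar\phi^m,\rho_k)$.

The type-$k$ shift distribution in $M^k$ may have an atom at zero, which (1) does not allow. Replace this atom by the uniform distribution between $0$ and $k\eta$. For fixed $m$, the law of $(\theta_i,X_i)_{i\le m}$ converges in total variation to its law under $M^k$ as $\eta\downarrow0$. This holds because the error block has a density and translation is continuous in $L^1$. Hence the mMDR under $M^k$ is at most the supremum over allowed shift distributions at $\nu^k$. Weak validity now gives

$$
\liminf_m\beta_k(\bar\phi^m,p)\ge1-\alpha_k,\qquad p\in\{\rho_k,1\}.
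$$

Choose a subsequence along which $\mathrm{EFD}/m$ tends to its lower limit and $\bar\phi^m$ converges weakly in $L^2(P)^2$, say to $\phi$. Then $0\le\phi_k\le1$, the constraints in (4) hold, and $c(\phi)=\liminf\mathrm{EFD}/m$.

It remains to check $\phi_1+\phi_{-1}\le1$ when $s=1$. By convexity of the positive part,

$$
\mathrm E(\bar\phi_1^m+\bar\phi_{-1}^m-1)_+\le m^{-1}\,\mathrm E\,\#\{i:|D_i|=2\}\to0 .
$$

Testing the weak limit against the indicator of $\{\phi_1+\phi_{-1}>1\}$ shows that this set is $P$-null. Thus $\phi$ is feasible in (4). ∎

### A.3 Proof of Proposition 1

Fix $u>0$ and $p=1/(1+u)$, and write $A=A_k$, $B=B_k$. Define

$$
\chi_0(l)=I(l=0)-uI(l=k),\qquad\chi_k(l)=(1+u)I(l=k),\qquad\chi_{-k}(l)=I(l=-k),
$$

and

$$
g_n(x,y)=\mathrm E\Big[\prod_{j=1}^n\chi_0(\theta_j)\ I(\theta_{n+1}=y)\ \Big|\ \theta_0=x\Big].
$$

Then $g_0(x,y)=a_{xy}$ and

$$
g_{n+1}(x,y)=a_{x0}\,g_n(0,y)-u\,a_{xk}\,g_n(k,y). \tag{12}
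$$

*Step 1: $\nu$ is a $(k,p)$-thinning of a stationary law if and only if all $g_n(x,y)\ge0$.*

Suppose that $\theta$ is thinned from $\theta'$. Then $\mathrm E[\chi_0(\theta_j)\mid\theta']=I(\theta_j'=0)$. Conditional independence gives

$$
\pi_xg_n(x,y)=\Pr(\theta_0=x,\ \theta'_1=\dots=\theta'_n=0,\ \theta_{n+1}=y)\ge0 .
$$

Conversely, assign to each word $w$ the mass $\nu'(w)=\mathrm E\prod_j\chi_{w_j}(\theta_j)$. These masses are shift invariant, and they are consistent because $\sum_a\chi_a=1$. Sum over the states just before and just after the word, and apply the Markov property at its nonzero letters. This expresses $\nu'(w)$ as a sum of products of factors $\pi_x$, $1+u$ and $g_n(x,y)$. So $\nu'(w)\ge0$, and $\nu'$ extends to a stationary law. Its thinning is $\nu$, because $p\chi_k(l)=I(l=k)$ and $\chi_0(l)+(1-p)\chi_k(l)=I(l=0)$.

*Step 2: all $g_n(x,y)\ge0$ if and only if some $z\ge B$ satisfies*

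$$
uAz\le1,\qquad a_{k0}-ua_{kk}z\le z\,(a_{00}-ua_{0k}z). \tag{13}
$$

Consider the vectors $v=(v_0,v_k)=(g_n(0,y),g_n(k,y))$. By (12), increasing $n$ by one applies the linear map

$$
Tv=(a_{00}v_0-ua_{0k}v_k,\ \ a_{k0}v_0-ua_{kk}v_k).
$$

Assume (13). The cone $K=\{v:0\le v_k\le zv_0\}$ contains the vectors with $n=0$, since $z\ge B$. For $v\in K$ and every $x$,

$$
a_{x0}v_0-ua_{xk}v_k\ge a_{x0}v_0(1-uAz)\ge0 .
$$

The cone is generated by $(1,0)$ and $(1,z)$. We have $T(1,0)\in K$ because $a_{k0}/a_{00}\le B$. We have $T(1,z)\in K$ by the last display and (13). Thus $TK\subseteq K$, and all $g_n(x,y)$ are nonnegative.

Conversely, suppose that all $g_n(x,y)\ge0$. By (12), each of the vectors satisfies $uAv_k\le v_0$, so the nonzero ones have $v_0>0$. Let $z$ be the supremum of their ratios $v_k/v_0$. Then $B\le z\le1/(uA)$. Each such $v$ also satisfies $(Tv)_k\le z(Tv)_0$. Divide by $v_0$ and let $v_k/v_0\to z$ to obtain (13).

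*Step 3: maximizing $u$.*

Condition (13) forces $u\le1/(AB)$. Suppose that $\Delta_k\ge0$, and take $u=1/(AB)$ and $z=B$. Since $a_{00}\ge a_{0k}/A$ and $B\ge a_{k0}/a_{00}$,

$$
B\Big(a_{00}-\frac{a_{0k}}A\Big)\ge a_{k0}-\frac{a_{k0}a_{0k}}{a_{00}A}\ge a_{k0}-\frac{a_{kk}}A .
$$

So (13) holds.

If $\Delta_k<0$, every $z\ge B$ satisfies $z\ge a_{k0}/a_{00}>a_{kk}/a_{0k}$. The second inequality of (13) becomes $uz\le(a_{00}z-a_{k0})/(a_{0k}z-a_{kk})$, which gives the stated formula. In both cases $u_k>0$. ∎

### A.4 Proof of Theorem 2

*Step 1: a fixed pattern is close to a member of $\mathcal M$.*

Fix $\boldsymbol\theta\in\{0,\pm1\}^m$ and $G$. Write $r=r_m$ and $\delta=\delta_m$. Let $\nu_m$ be the law of the periodic extension of $\boldsymbol\theta$ after a uniform random shift. Put $M_m=(\nu_m,G)\in\mathcal M$, and define the unobserved table

$$
\widehat J(l,z)=m^{-1}\#\{i:\theta_i=l,\ Z_i=z\}.
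$$

Extend the data to $\mathbb Z$, using the periodic pattern, fresh independent shifts and the stationary errors. Let $\widetilde J$ be the corresponding table for the non-cyclic windows centered at $1,\dots,m$. Then $\mathrm E\widetilde J=J_{M_m}$. At most $2r$ windows differ between the two tables, so $\|\widehat J-\widetilde J\|_1\le4r/m$.

Suppose that $|i-j|>2r$. Given the errors, the indicators contributed to $\widetilde J(l,z)$ by windows $i$ and $j$ are independent. Their conditional means are $[0,1]$-valued functions of two error blocks at distance $|i-j|-2r$. Their covariance is therefore at most $\gamma(|i-j|-2r)$. It follows that

$$
\operatorname{Var}\widetilde J(l,z)\le\frac1m\Big\{4r+1+2\sum_{n=1}^m\gamma(n)\Big\}.
$$

Summing standard deviations over the $3N_r$ cells gives $\mathrm E\|\widehat J-J_{M_m}\|_1\le e(m,r)=\delta^2$. By Markov's inequality, the event

$$
\mathcal E_m=\{\|\widehat J-J_{M_m}\|_1\le\delta\}
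$$

has probability at least $1-\delta$. On this event, $M_m\in\mathcal C$.

*Step 2: validity.*

The left side of (6) is at least $-\alpha_k$. So if $\delta>\alpha_k$, the fallback is always used and nothing is missed.

Otherwise, let $m_k=\#\{i:\theta_i=k\}$. On $\mathcal E_m$, when the fallback is not used, (6) gives

$$
\sum_z\widehat J(k,z)\{1-\alpha_k-\widehat\phi_k(z)\}\le-2\delta+\delta=-\delta .
$$

Given the data, the expected number of missed type-$k$ faults is then at most $\alpha_km_k-\delta m\le(\alpha_k-\delta)m_k$. The bound $(\alpha_k-\delta)m_k$ also holds under the fallback. The complement of $\mathcal E_m$ contributes at most $\delta m_k$ to the expectation. This proves (2).

*Step 3: a comparison rule of fixed resolution.*

Now let $(\nu,G)$ be as in part 2, and fix $\eta>0$. Mix a solution of (4) with a small amount of a strictly feasible rule. This gives a strictly feasible rule of cost below $V_s+\eta$.

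The conditional expectations of this rule under $P$, given $Z_0$ at resolution $r$, are again rules. The partitions are nested and generate the Borel $\sigma$-field, so these rules converge to it in $L^2(P)$ as $r\to\infty$. Hence there are a rule $\psi$ of fixed resolution and a number $\kappa>0$ such that

$$
c(\psi)<V_s+\eta,\qquad\beta_k(\psi,p)\ge1-\alpha_k+\kappa\quad\text{for all }p\in[\rho_k,1].
$$

Here we used that $\beta_k$ is affine in $p$.

*Step 4: limits of the confidence sets.*

By the ergodic theorem, $\nu_m\to\nu$ weakly for $\nu$-almost every pattern. Fix such a pattern. On $\mathcal E_m$, the set $\mathcal C$ lies inside the nonrandom set

$$
\mathcal B_m=\Big\{M\in\mathcal M:\ \sum_z|P_M(Z_0=z)-P_{M_m}(Z_0=z)|\le2\delta_m\Big\},
$$

where $Z_0$ has resolution $r_m$.

The space $\mathcal M$ is compact and metrizable in the weak topology. The law of $(\theta,X)$ depends continuously on $M$. Indeed, each finite block of $(\theta,\mu)$ is a finite mixture of product laws, and addition is continuous on $[-\infty,\infty]\times\mathbb R$.

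Let $M'$ be a subsequential limit of any sequence $M_m'\in\mathcal B_m$. Take a continuous function $f$ of finitely many coordinates in $[-\infty,\infty]$. Its oscillation on the cells of resolution $r_m$ tends to zero uniformly. Therefore $\int f\,dP_{M'_m}-\int f\,dP_{M_m}\to0$. Since $P_{M_m}\to P$, we conclude that $P_{M'}=P$.

Cell boundaries are $P$-null. So $\mathrm E_{M_m'}[I(\theta_0=l)\psi_k(X)]$ converges along the subsequence to its value under $M'$. Lemma 1(a) and compactness now yield

$$
\limsup_m\sup_{M\in\mathcal B_m}\mathrm E_M\big[I(\theta_0=k)\{1-\alpha_k-\psi_k(X)\}\big]\le-\pi_k\kappa, \tag{14}
$$

$$
\limsup_m\sup_{M\in\mathcal B_m}\mathrm E_M\big[I(\theta_0=0)(\psi_1+\psi_{-1})(X)\big]\le c(\psi). \tag{15}
$$

*Step 5: conclusion.*

For large $m$, the rule $\psi$ is also a function of $Z_0$ at resolution $r_m$. By (14), it satisfies (6) on $\mathcal E_m$. So the fallback is not used on $\mathcal E_m$. On that event, the optimality of $\widehat\phi$ gives

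$$
\sum_z\widehat J(0,z)(\widehat\phi_1+\widehat\phi_{-1})(z)\le2\delta_m+\sup_{M\in\mathcal C}\sum_zJ_M(0,z)(\psi_1+\psi_{-1})(z).
$$

The complement of $\mathcal E_m$ adds at most $2\delta_m$ to the expected cost per stream. By (15), the conditional EFD per stream has upper limit at most $V_s+\eta$, for almost every pattern.

This quantity is bounded by 2. Fatou's lemma therefore gives $\limsup\mathrm{EFD}/m\le V_s+\eta$, and $\eta$ is arbitrary. Likewise, the fallback probability tends to zero, so the procedure is of type $s$. Theorem 1 supplies the matching lower bound. ∎

The claim about $V_s^{\rm or}$ in Subsection 2.4 follows from the same arguments. The lower bound is A.2 with $p=1$ only. For the upper bound, construct $\psi$ as in Step 3 with $p=1$ only, and apply it to every window. Edge effects are $O(1/m)$.

### A.5 Proof of Theorem 3

*Part 1.* A feasible rule satisfies $1-\alpha_k\le\rho_k+(1-\rho_k)\beta_k(\phi,0)$. By Lemma 1(c),

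$$
\mathrm E[I(\theta_0=0)\phi_k(X)]\ge\frac{\pi_k}{\rho_k}(1-\rho_k)\beta_k(\phi,0)\ge\frac{\pi_k}{\rho_k}(1-\alpha_k-\rho_k)_+ .
$$

Summing over $k$ gives (7).

*Part 2.* Necessity follows from part 1. For sufficiency, take $0<\eta<1/2$ and

$$
\phi_k(x)=I(kx_0>\sqrt\sigma)+\eta\,I(|x_0|\le\sqrt\sigma).
$$

Then $\phi_1+\phi_{-1}\le1$. As $\sigma\to0$, we have $c(\phi)\to2\eta\pi_0$ and $\beta_k(\phi,p)\to p+(1-p)\eta$. The last limit exceeds $1-\alpha_k$ for $p\in\{\rho_k,1\}$. So $\limsup_{\sigma\to0}V_s\le2\eta\pi_0$, and $\eta$ is arbitrary.

*Part 3.* Put $W=(X_j)_{j\ne0}$, $q_l=\Pr(\theta_0=l\mid W)$ and $L_k=f_k/f_0$. With error variance $\sigma^2$,

$$
L_k(x)=\int\exp\{(\mu x-\mu^2/2)/\sigma^2\}\,dG_k(\mu).
$$

This function increases strictly from $0$ to $\infty$ as $kx$ increases. Given $\theta_0$, the variable $X_0$ is independent of $W$. Hence

$$
c(\phi)=\mathrm E[q_0\,(\phi_1+\phi_{-1})(X^\circ)],\qquad
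\pi_k\beta_k(\phi,p)=\mathrm E[q_k\{pL_k(\varepsilon_0)+1-p\}\,\phi_k(X^\circ)].
$$

Let $(p_1,p_{-1})$ be either $(1,1)$ or $(\rho_1,\rho_{-1})$. Consider minimizing $c$ under only the two constraints $\beta_k(\phi,p_k)\ge1-\alpha_k$. A minimizer exists by weak compactness. Strict feasibility gives Lagrange multipliers $\lambda_k\ge0$. Every minimizer satisfies complementary slackness and, almost everywhere, minimizes $\sum_k\phi_k\widetilde R_k$, where

$$
\widetilde R_k=q_0-\lambda_kq_k\{p_kL_k(x_0)+1-p_k\}.
$$

When $p_k=\rho_k$, multiplying by the positive factor $f_0/\sum_lq_lf_l$ gives (8).

Suppose that $\rho_k<1$. Lemma 1(c), applied to functions of $W$, shows that $q_0>0$ almost surely on $\{q_k>0\}$. If $\lambda_k=0$, then $\phi_k$ would vanish on that set, contradicting its constraint. So $\lambda_k>0$, and the constraint is tight.

On $\{q_k>0\}$, as $kx_0$ increases, $\widetilde R_k$ decreases strictly to $-\infty$, while $\widetilde R_{-k}$ does not decrease. For either value of $s$, it follows that on this set

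$$
\phi_k=I\{kx_0>\tau(W)\}\quad\text{almost everywhere},\qquad\tau(W)\in[-\infty,\infty).
$$

By monotonicity of $L_k$, we get $\beta_k(\phi,1)\ge\beta_k(\phi,0)$. The inequality is strict if $\tau$ is finite.

For the choice $(\rho_1,\rho_{-1})$, a minimizer therefore also satisfies the constraints with $p=1$. So it solves (4), which proves the statement about (8).

For the choice $(1,1)$, we have $\widetilde R_k\to q_0>0$ as $kx_0\to-\infty$, so $\tau$ is finite. If some $\rho_k<1$, every oracle solution thus has

$$
\beta_k(\phi,\rho_k)<\beta_k(\phi,1)=1-\alpha_k .
$$

A solution of (4) is then feasible but not optimal for the oracle problem, and $V_s>V_s^{\rm or}$. If both indices equal one, the two problems coincide. ∎

### A.6 Proof of Theorem 4

Steps 1 and 2 of A.4 apply under (9), since observations in disjoint windows are independent given the pattern. This proves part 1.

Stochastic ordering is preserved by weak limits, so $\mathcal M^+$ is compact. The law of $(\theta,X)$ is again continuous in the model. Steps 3–5 therefore apply once we show the following: every $M'=(\nu',F_1',F_{-1}')\in\mathcal M^+$ with $P_{M'}=P$ is a location model in $\mathcal M$. Lemma 1(a) then covers it.

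Let $W=(X_j)_{j\ne0}$. Let $Q_k$ and $Q_k'$ be its laws given $\theta_0=k$, in the true model and in $M'$ respectively. Write $F_k$ for the true distribution function of $X_0$ given $\theta_0=k$.

By (10) and Fatou's lemma, $1-F_0(x)=o\{P(X_0>x)\}$ as $x\to\infty$. In either model, stochastic ordering gives

$$
\Pr(X_0>x,\ \theta_0\ne1)\le1-F_0(x).
$$

Hence $\pi_1'>0$. Since $X_0$ and $W$ are independent given $\theta_0$, the law of $W$ given $X_0>x$ converges in total variation to both $Q_1$ and $Q_1'$. So $Q_1'=Q_1$. The left tail similarly gives $\pi'_{-1}>0$ and $Q_{-1}'=Q_{-1}$.

If $Q_1=Q_{-1}$, deconvolution as in Lemma 1 would make the two conditional laws of $(\mu_j)_{j\ne0}$ equal. The same would hold for their signs, contrary to assumption. So $Q_1$ and $Q_{-1}$ are distinct probability measures, and therefore linearly independent.

For every $x$ and every measurable set $S$,

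$$
P(X_0\le x,\ W\in S)-F_0(x)P(W\in S)=\sum_{k=\pm1}\pi_k\{F_k(x)-F_0(x)\}Q_k(S).
$$

The same identity holds with $\pi_k'$ and $F_k'$. By linear independence,

$$
F_k'=p_kF_k+(1-p_k)F_0,\qquad p_k=\pi_k/\pi_k'>0 .
$$

By (10) and dominated convergence, $F_1(x)/F_0(x)\to0$ as $x\to-\infty$. Since $F_1'\ge0$, this forces $p_1\le1$. The other tail gives $p_{-1}\le1$. Thus $M'$ is the location model with shift distributions $p_kG_k+(1-p_k)G_0$. ∎

### A.7 Proof of Proposition 2

Fix $\boldsymbol\theta$ and a stream $i$ with $\theta_i=k$. Then $\Pr(Y_i\le-t)\le\Phi(-t)$.

Condition on the observations whose parity is opposite to that of $i$, and on all indicators $I(Y_j>-t)$. This determines $S_i$. On the event $Y_i>-t$, the variables $Y_j$, $j\in S_i$, are independent, with their laws truncated to $(-t,\infty)$.

By monotonicity of $L_{\pm1}$, each $Y_j$ is no larger than $Y_i$ in likelihood ratio order. Truncation preserves this order. We can therefore construct i.i.d. continuous variables $Y_j'\ge Y_j$, $j\in S_i$, with $Y_i'=Y_i$. The rank in (11) is at least the rank of $Y_i'$ among them, which is uniform on $\{1,\dots,|S_i|\}$. The rank condition thus fails with probability at most $\alpha_k-\Phi(-t)$. Stream $i$ is missed with probability at most $\alpha_k$, and (2) follows.

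For the second statement, apply the ergodic theorem along each parity class. This is allowed because the chain is mixing. Almost surely, the calibration sets grow linearly in $m$, and the fraction of their members with $Y_j\le t$ tends to

$$
\zeta_\sigma=\Pr(Y_0\le t\mid Y_{-1}>t,\ Y_1>t,\ Y_0>-t).
$$

Let $\sigma\to0$ with $t=\sigma^{-1/2}$. The indicators of $\{Y_j>t\}$ and $\{Y_j>-t\}$ converge in probability to those of $\{\theta_j=k\}$ and $\{\theta_j\ne-k\}$. Hence

$$
\zeta_\sigma\to\frac{a_{k0}a_{0k}}{a_{kk}^2+a_{k0}a_{0k}}<\alpha_k .
$$

For small $\sigma$, we therefore have $\zeta_\sigma<\alpha_k-\Phi(-t)$. Almost surely, for all large $m$, flag $k$ is then given only to streams with $kX_i/\sigma>t$. This excludes double flags. It also gives $\limsup_m\mathrm{EFD}/m\le2\pi_0\Phi(-t)$, which tends to zero with $\sigma$. ∎
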